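\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\sH}{\mathcal H}
\newcommand{\sI}{\mathcal I}
\newcommand{\sJ}{\mathcal J}
\newcommand{\sT}{\mathcal T}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\rd}{\bbR^d}
\newcommand{\zbar}{\bar z}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[1]{\langle #1\rangle}

\begin{document}

\title{Near-Optimal Sparse Approximation of a Kernel Mean\\ in Any Dimension and in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel mean of $n$ points is often replaced by a combination of a few of its atoms. Cruz Cort\'es and Scott bounded the resulting error by an incoherence parameter, and later work has bounded it by the spectrum of the kernel matrix. Both kinds of bound can exceed the error $\OPT_k$ of the best $k$ atoms by a factor polynomial in $n$. For the Laplacian kernel, and every Mat\'ern kernel of order less than one, we strengthen the incoherence bound to a bound relative to $\OPT_k$, and we prove a converse. Neither result depends on the dimension or assumes anything about the data. For the Laplacian kernel and fixed $\epsilon$, we reach error $(1+\epsilon)\OPT_k$ with $k(\log k)^{1/2+o(1)}$ atoms in deterministic polynomial time, and with $k\,\mathrm{polylog}(n)$ atoms in time nearly linear in $n$. In time $O(nkd)$ we also find a convex combination of $k\,\mathrm{polylog}(n)$ atoms that is at least as accurate, in expectation, as every $k$-component mixture. For smooth kernels such as the Gaussian, we show that competing with $\OPT_k$ in this way is computationally hard.
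\end{abstract}

\section{Introduction}

Given a kernel $\phi$ and points $x_1,\dots,x_n\in\rd$, the associated \emph{kernel mean} is the function
\[
\zbar=\frac1n\sum_{i=1}^n\phi(\cdot,x_i).
\]
Evaluating it takes $n$ kernel evaluations. One therefore looks for an approximation $\sum_{i\in\sI}\alpha_i\phi(\cdot,x_i)$ with a small index set $\sI$.

Cruz Cort\'es and Scott \cite{CS} bounded the error of this approximation by the incoherence of $\sI$. For radial kernels, minimizing their bound is the $k$-center problem, which has a linear time approximation algorithm. However, a set that minimizes the bound can be a very poor solution of the original problem.

Our main contribution is an incoherence-based bound that compares any set $\sI$ with the \emph{best} set of $k$ atoms for the given data, together with a lower bound on the error of every set. For rough kernels such as the Laplacian, these bounds yield algorithms that come within $1+\epsilon$ of the optimal error in any dimension. The price is a polylogarithmic factor in the number of atoms.

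Section \ref{sec:kernels} introduces the kernels and Section \ref{sec:problem} states the problem. Section \ref{sec:related} reviews earlier work and lists our results. The bounds are proved in Section \ref{sec:bounds} and turned into algorithms in Section \ref{sec:alg}. Section \ref{sec:hard} shows why smooth kernels must be excluded.

\section{Motivating Applications and Rough Kernels}\label{sec:kernels}

Let $\sH$ be the reproducing kernel Hilbert space (RKHS) of $\phi$, with norm $\norm\cdot$, and put $\phi_x=\phi(\cdot,x)$. When $\zbar$ is a kernel mean embedding, the error in $\sH$ is the maximum mean discrepancy. When $\zbar$ is a kernel density estimate, the error in $\sH$ controls the uniform error. We write $|\cdot|$ for the Euclidean norm.

\begin{defn}
The Mat\'ern kernel of order $s>0$ is $\phi(x,y)=g(|x-y|)$, where
\[
g(r)=\int_0^\infty e^{-tr^2}w(t)\,dt,\qquad w(t)=\frac{t^{-1-s}e^{-1/(4t)}}{4^s\Gamma(s)} .
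\]
We call the kernel \emph{rough} if $s<1$.
\end{defn}

The order $s=1/2$ gives the Laplacian kernel $e^{-|x-y|}$. Other bandwidths amount to rescaling the data. Until Section \ref{sec:hard} the kernel is rough, and $c,C$ denote positive constants that depend \emph{only on $s$} and may change from line to line.

We have $g>0$ and $g(0)=1$, and kernel matrices of distinct points are invertible. From $\norm{\phi_x-\phi_y}^2=2\int(1-e^{-t|x-y|^2})w(t)\,dt$ we get
\begin{equation}\label{eq:metric}
c\,\rho(x,y)\le\norm{\phi_x-\phi_y}\le C\rho(x,y),\qquad \rho(x,y):=\min(1,|x-y|)^s .
\end{equation}
The function $\rho$ is a metric. Since $t^{1+s}w(t)$ is increasing,
\[
(w*w)(t)\le2\max_{[t/2,t]}w\le2^{2+s}w(t),
\]
so $2^{2+s}\phi-\phi^2$ is a positive semidefinite kernel. The product and inclusion theorems for reproducing kernels \cite{Ar} then show that $\sH$ is an algebra:
\begin{equation}\label{eq:algebra}
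\norm{uv}\le C\norm u\norm v\qquad(u,v\in\sH).
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let $x_1,\dots,x_n$ be distinct, let $z_i=\phi_{x_i}$, and let $1\le k<n$. For $\sI\subseteq[n]=\{1,\dots,n\}$, let $P_\sI$ be the orthogonal projection onto the span of $\{z_i:i\in\sI\}$. The best approximation supported on $\sI$ is $z_\sI=P_\sI\zbar$. Its residual $r_\sI=\zbar-z_\sI$ vanishes on $X_\sI=\{x_i:i\in\sI\}$. The problem posed in \cite{CS} is to attain
\[
\OPT_k=\min_{|\sI|=k}\norm{r_\sI}.
\]
In our normalization, Theorem 1 of \cite{CS} reads
\begin{equation}\label{eq:CS}
\norm{r_\sI}\le\Big(1-\frac{|\sI|}n\Big)\sqrt{1-\nu_\sI^2},\qquad \nu_\sI=\min_{j\notin\sI}\max_{i\in\sI}\inpr{z_i,z_j}.
\end{equation}
For applications that need a probability distribution we also consider
\[
\OPT_k^{\rm mix}=\inf\Big\{\Big\|\zbar-\sum_{i=1}^k\alpha_i\phi_{y_i}\Big\|:\ y_i\in\rd,\ \alpha_i\in\bbR,\ \sum_i\alpha_i=1\Big\},
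\]
where the centers need not be data points. Running times refer to exact real arithmetic, with cost $O(d)$ for a kernel evaluation.

\section{Related Work and Contributions}\label{sec:related}

Many error bounds have appeared since \cite{CS}. Discrepancy methods give equally weighted coresets \cite{PT,DM}. Leverage scores \cite{Ba}, determinantal sampling \cite{BBC}, recombination \cite{HOL} and randomly pivoted Cholesky \cite{EM} give weighted rules whose error is controlled by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $(\inpr{z_i,z_j}/n)_{i,j}$. The strongest general bound of this type is $(m^{-1}\sum_{j>m}\lambda_j)^{1/2}$ with $O(m)$ atoms. It follows from \cite{DKU} for signed weights, and Neumayer, Sch\"afer and Ullrich \cite{NSU} recently proved it for positive weights. Convergence rates for greedy quadrature are studied in \cite{SBQ}. For the energy distance, which is closely related to rough kernels, Colasanto et al.\ \cite{CFFM} prove matching upper and lower rates when the target measure is Ahlfors regular.

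The general bounds describe the worst case in a class, and can be far from $\OPT_k$. For example, on the line, put $n/3$ points very close to $0$, put $n/3$ very close to $1$, and put the rest at $R,2R,3R,\dots$ with $R$ large. Then $\OPT_2\le n^{-1/2}$. For every $m\le n/6$, the $m$-center algorithm takes at most one point from the two clusters together, so its error is at least a constant. The spectral bound is of order $m^{-1/2}$. In the other direction, every guarantee for $k$ weighted data points is an upper bound on $\OPT_k$. An algorithm that competes with $\OPT_k$ thus inherits all such guarantees, up to its overhead in atoms.

Comparisons with the best $k$-term approximation are classical for greedy algorithms \cite{Na,DK,Zh,Te}. They require a conditioning hypothesis on the dictionary, whereas our atoms can be arbitrarily close to parallel. We use the usual greedy recursion and the forward--backward pattern of \cite{Zh}. The new ingredient is an interpolation inequality that replaces the conditioning hypothesis. We also borrow the device of writing a kernel as a square \cite{Vy}, halving by signs \cite{PT,DM}, spanners built by hashing \cite{HIS}, and Chen's sampling from rings \cite{Ch}.

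\subsection*{Contributions}
For every rough kernel, every dimension and every data set, we prove the following.
\begin{itemize}
\item An error bound that implies \eqref{eq:CS} and controls the excess over $\OPT_k$ (Theorem \ref{thm:main}). The factor in the underlying inequality is optimal up to an iterated logarithm (Proposition \ref{prop:sharp}).
\item A lower bound on the error of every set of centers (Theorem \ref{thm:lower}).
\item Error $(1+\epsilon)\OPT_k$ with $O_\epsilon(k(\log k)^s(\log\log k)^2)$ atoms in deterministic polynomial time (Theorem \ref{thm:det}), and with $O(k\log^4(n/\epsilon))$ atoms in time nearly linear in $n$ (Theorem \ref{thm:fast}).
\item Expected error $\epsilon\,\OPT^{\rm mix}_k$ with convex weights on $O(\epsilon^{-2}k(\log k)^s\log n)$ atoms, in the $O(nkd)$ time of the $k$-center algorithm (Theorem \ref{thm:mix}).
\end{itemize}
For Gaussian and Student kernels, and Mat\'ern kernels with $s>1$, we show that even much weaker guarantees relative to $\OPT_k$ are hard to obtain (Theorem \ref{thm:hard}).

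\section{Subset Selection and Incoherence-Based Bounds}\label{sec:bounds}

\subsection{Interpolation of Sparse Data}

We build elements of $\sH$ one scale at a time. Put $h_j=2^{-j}$. For $0<p\le q$, splitting the sum at $h_j\approx q|x-y|/p$ gives
\begin{equation}\label{eq:sum}
\sum_{j\ge0}h_j^s\min\big(p,\ q|x-y|/h_j\big)\le Cp^{1-s}q^s\rho(x,y).
\end{equation}
Define the unit vectors $\psi_{t,x}=(2t/\pi)^{d/4}e^{-t|\cdot-x|^2}$ in $L^2(\rd)$. They satisfy
\[
\inpr{\psi_{t,x},\psi_{t,y}}^2=e^{-t|x-y|^2},\qquad\norm{\psi_{t,x}-\psi_{t,y}}_{L^2}\le\sqrt t\,|x-y|,
\]
and $\psi_{t,x}^2$ is the Gaussian density with mean $x$ and covariance $I/(4t)$.

\begin{lemma}\label{lem:blocks}
Let $T\ge1$ and $\sT_j=[Th_j^{-2},4Th_j^{-2})$. For finitely many $j\ge0$ and all $t\in\sT_j$, let $B_t$ be an operator on $L^2(\rd)$ of norm at most $1$, continuous in $t\in\sT_j$. Let $u_j(x)$ be the average of $\inpr{\psi_{t,x},B_t\psi_{t,x}}$ over $\sT_j$ with respect to $w(t)\,dt$. Then $u_j$ is $(4\sqrt T/h_j)$-Lipschitz. If $B_t$ has rank at most $m_j$ on $\sT_j$, then $u=\sum_jh_j^su_j$ lies in $\sH$ and
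\[
\norm u^2\le CT^s\sum_jm_j .
\]
\end{lemma}

\begin{proof}
Each function being averaged is $2\sqrt t$-Lipschitz. For finitely supported $\beta:\rd\to\bbR$, let $N_t$ be the Hilbert--Schmidt norm of $\sum_x\beta_x\,\psi_{t,x}\otimes\psi_{t,x}$. Then $N_t^2=\sum_{x,y}\beta_x\beta_ye^{-t|x-y|^2}$, so $\int N_t^2w(t)\,dt=\norm{\sum_x\beta_x\phi_x}^2$. The Hilbert--Schmidt norm of $B_t$ is at most $\sqrt{m_j}$, and $\int_{\sT_j}w\ge cT^{-s}h_j^{2s}$. By Cauchy--Schwarz and the disjointness of the $\sT_j$,
\begin{align*}
\Big|\sum_x\beta_xu(x)\Big|&\le CT^{s/2}\sum_j\sqrt{m_j}\Big(\int_{\sT_j}N_t^2w(t)\,dt\Big)^{1/2}\\
&\le CT^{s/2}\Big(\sum_jm_j\Big)^{1/2}\Big\|\sum_x\beta_x\phi_x\Big\|.
\end{align*}
The Riesz representation theorem completes the proof.
\end{proof}

For a function $f$ on a finite set $Y\subset\rd$, let $[f]$ be the least $L$ such that $|f(x)|\le L$ and $|f(x)-f(y)|\le L\norm{\phi_x-\phi_y}$ for all $x,y\in Y$. Put
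\[
A(N)=C_0\,(\log(N+16))^s\log\log(N+16),
\]
where $C_0\ge1$ is a sufficiently large constant depending only on $s$. The next lemma is our main tool. It needs no separation between the points, and prescribed zeros enter only through the logarithm.

\begin{lemma}\label{lem:interp}
Let $|Y|\le N$, and let $f:Y\to\bbR$ be nonzero at no more than $k$ points. Then some $u\in\sH$ agrees with $f$ on $Y$ and satisfies $\norm u^2\le A(N)\,k\,[f]^2$.
\end{lemma}

\begin{proof}
We may assume that $N$ exceeds any given constant depending on $s$. By \eqref{eq:metric}, we may also replace $\norm{\phi_x-\phi_y}$ by $|x-y|^s$ in the definition of $[f]$ throughout this proof. We use McShane's theorem that a real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same Lipschitz constant and supremum norm.

Let $\norm f_Y$ be the least norm in $\sH$ of an interpolant of $f$. Let $\Lambda$ be the least constant such that $\norm f_Y\le\Lambda\,|\mathrm{supp}f|^{1/2}[f]$ for all $f:Y\to\bbR$. It is finite because $Y$ is finite. Fix $f$ with $[f]=1$ and $|\mathrm{supp}f|=k$, and let $Z\subset Y$ be its zero set. For a small constant $\theta$ to be chosen, set
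\[
\zeta=N^{-2/(1-s)},\qquad T=\theta^{-2}\log(N/\zeta),\qquad\omega=T^{-1/(1-s)}\le\tfrac14 .
\]

\emph{Step 1: decomposition into scales.} List the support of $f$ as $y_1,\dots,y_k$, where each $y_i$ is a remaining point farthest from $Z\cup\{y_1,\dots,y_{i-1}\}$. Let $\delta_i$ be that distance, with $\delta_1=\infty$ if $Z$ is empty. The $\delta_i$ are nonincreasing. Put $Y(h)=Z\cup\{y_i:\delta_i>h\}$. Every point of $Y$ is within $h$ of $Y(h)$, and two points of $Y(h)$ are more than $h$ apart unless both lie in $Z$.

For each $p\in Y(h_j)$, define $f_j=f(p)$ on the points of $Y$ within $h_j/4$ of $p$. This is consistent and $2h_j^{s-1}$-Lipschitz. Extend it to $f_j:Y\to[-1,1]$. Then $|f_j-f|\le3h_j^s$, and $f_j=f$ for large $j$. With $f_{-1}=0$ and $\varphi_j=(f_j-f_{j-1})/(9h_j^s)$, we obtain a finite sum
\[
f=9\sum_{j\ge0}h_j^s\varphi_j,
\]
in which each $\varphi_j$ is bounded by $1$, is $(1/h_j)$-Lipschitz, and vanishes on $Z$.

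For $j\ge1$, the function $\varphi_j$ vanishes within $h_j/4$ of $Y(2h_j)$. Its support is therefore covered by the balls of radius $\omega h_j$ centered at
\[
S_j=Y(\omega h_j)\setminus Y(2h_j)=\{y_i:\omega h_j<\delta_i\le2h_j\}.
\]
The same holds for $j=0$ with $S_0=\mathrm{supp}f$. Each $y_i$ belongs to at most $3+\log_2(1/\omega)$ of these sets, so
\begin{equation}\label{eq:count}
\sum_j|S_j|\le Ck\log T .
\end{equation}

\emph{Step 2: smoothing.} Consider the seminorm
\[
|x|_Y=\max_{y\ne y'\in Y}\frac{|\inpr{x,y-y'}|}{|y-y'|},
\]
taken to be zero if $|Y|=1$. It is at most $|x|$, with equality when $x$ is a difference of points of $Y$. Hence $\varphi_j$ extends to a function $\rd\to[-1,1]$ that is $(1/h_j)$-Lipschitz for $|\cdot|_Y$. Put $\Phi_j=\mathrm{sgn}(\varphi_j)(|\varphi_j|-\theta)_+$.

Let $t\in\sT_j$ and let $\xi$ be centered Gaussian with covariance $I/(4t)$. A union bound gives
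\[
\Pr(|\xi|_Y>\theta h_j)\le N^2e^{-2\theta^2T}=\zeta^2 .
\]
Consequently $U_t(y)=\inpr{\psi_{t,y},\Phi_j\psi_{t,y}}=\bbE\,\Phi_j(y+\xi)$ is $(1/h_j)$-Lipschitz, and for $y\in Y$,
\begin{equation}\label{eq:smooth}
|U_t(y)-\varphi_j(y)|\le2\theta+2\zeta^2\le3\theta,\qquad
\norm{\Phi_j\psi_{t,y}}_{L^2}\le\zeta\ \text{ if }\varphi_j(y)=0 .
\end{equation}

\emph{Step 3: reduction of rank.} Let $Q_t$ be the projection onto the span of $\{\psi_{t,p}:p\in S_j\}$, and let $B_t$ be multiplication by $\Phi_j$ followed by $Q_t$. Lemma \ref{lem:blocks} and \eqref{eq:count} give $u=9\sum_jh_j^su_j\in\sH$ with $\norm u^2\le CkT^s\log T$. The difference
\[
U_t(y)-\inpr{\psi_{t,y},B_t\psi_{t,y}}=\inpr{(I-Q_t)\psi_{t,y},\Phi_j\psi_{t,y}}
\]
is $(4\sqrt T/h_j)$-Lipschitz. On the support of $\varphi_j$ in $Y$ its absolute value is at most $\sqrt t\,\omega h_j\le2\sqrt T\omega$, by Step 1. Elsewhere on $Y$ it is at most $\zeta$, by \eqref{eq:smooth}. Also $|u_j|\le\zeta$ on $Z$. Averaging over $t$ and summing by \eqref{eq:sum}, we find
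\begin{align*}
[f-u|_Y]&\le C\theta^{1-s}+C(\sqrt T\omega+\zeta)^{1-s}T^{s/2}
\le C\big(\theta^{1-s}+T^{-1/2}+N^{-2}T^{s/2}\big),\\
[u|_Z]&\le CN^{-2}T^{s/2},
\end{align*}
with $C$ independent of $\theta$. Choose $\theta$ small and then $N$ large, both in terms of $s$, so that these two quantities are at most $1/4$ and $1/N$, respectively.

\emph{Step 4: absorbing the error.} Extend $u|_Z$ to a function $v$ on $Y$ with $[v]\le1/N$, taking $v=0$ if $Z$ is empty. On $Y$ we have $f=u+(f-u+v)-v$, and the middle term vanishes on $Z$. For $N\ge25$ it follows that
\[
\norm f_Y\le\norm u+\Lambda\sqrt k\Big(\frac14+\frac1N\Big)+\frac{\Lambda}{\sqrt N}
\le\sqrt k\Big(C\sqrt{T^s\log T}+\frac\Lambda2\Big).
\]
Taking the supremum over $f$ gives $\Lambda^2\le CT^s\log T$, and $T\le C\log N$.
\end{proof}

\subsection{A Bound Relative to the Optimum}

We measure the incoherence between the residual and \emph{pairs} of atoms:
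\[
\eta_\sI=\max_{i,j\in[n]}\norm{P_{\{i,j\}}r_\sI}.
\]

\begin{thm}\label{thm:main}
For all $\sI,\sJ\subseteq[n]$,
\begin{equation}\label{eq:main}
\norm{r_\sI}^2\le\norm{r_{\sI\cup\sJ}}^2+A(|\sI\cup\sJ|)\,|\sJ|\,\eta_\sI^2 .
\end{equation}
Moreover, for every nonempty $\sI\subsetneq[n]$ and every $k$,
\begin{equation}\label{eq:oracle}
\norm{r_\sI}^2\le\min\Big\{\OPT_k^2+A(|\sI|+k)\,k\,\eta_\sI^2,\ \ \eta_\sI\Big(1-\frac{|\sI|}n\Big)\sqrt{1-\nu_\sI^2}\Big\}.
\end{equation}
\end{thm}

Since $\eta_\sI\le\norm{r_\sI}$, the second entry of the minimum already implies \eqref{eq:CS}. The first entry is the one that drives our algorithms.

\begin{proof}
Let $f$ be the restriction of $r_\sI$ to $X_{\sI\cup\sJ}$. It is nonzero at no more than $|\sJ|$ points. Also $[f]\le\eta_\sI$, because $z_i$ and $z_i-z_j$ lie in the range of $P_{\{i,j\}}$. Let $u$ be the interpolant from Lemma \ref{lem:interp}. Then $P_{\sI\cup\sJ}r_\sI=P_{\sI\cup\sJ}u$, so
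\[
\norm{r_\sI}^2-\norm{r_{\sI\cup\sJ}}^2=\norm{P_{\sI\cup\sJ}r_\sI}^2\le\norm u^2 .
\]
This proves \eqref{eq:main}. An optimal $\sJ$ of size $k$ gives the first entry in \eqref{eq:oracle}.

For the second entry, given $j\notin\sI$ choose $i\in\sI$ with $\inpr{z_i,z_j}\ge\nu_\sI>0$. Then
\[
\inpr{r_\sI,z_j}=\inpr{r_\sI,z_j-\inpr{z_i,z_j}z_i}\le\eta_\sI\sqrt{1-\nu_\sI^2}.
\]
Now use $\norm{r_\sI}^2=\frac1n\sum_{j\notin\sI}\inpr{r_\sI,z_j}$.
\end{proof}

\begin{prop}\label{prop:sharp}
Inequality \eqref{eq:main} fails if $A(N)$ is replaced by a function that is $o((\log N)^s)$.
\end{prop}

\begin{proof}
For a small absolute constant $a$ and large $d$, a random choice gives $n=\lfloor e^{ad}\rfloor$ unit vectors in $\rd$ at mutual distance at least $1$. Choose an integer $q\ge cd$ with $\binom{d+q}q\le n/2$. On the unit sphere,
\[
e^{-t|x-y|^2}=e^{-2t}\sum_{l\ge0}\frac{(2t\inpr{x,y})^l}{l!}.
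\]
Splitting the series after $l=q$ and integrating writes the kernel matrix as $K=K_0+K_1$. Both parts are positive semidefinite, and $K_0$ has rank at most $n/2$. Markov's inequality for the Poisson distribution gives $\mathrm{tr}K_1\le n\int\min(1,2t/q)w(t)\,dt\le Cnq^{-s}$. For an orthonormal basis $(b_l)$ of $\ker K_0$,
\[
\mathrm{tr}K^{-1}\ge\sum_l\frac1{b_l^TKb_l}\ge\frac{(n/2)^2}{\mathrm{tr}K_1}\ge cnq^s .
\]
Thus $p=1/(K^{-1})_{jj}\le Cq^{-s}$ for some $j$. Take $\sJ=\{j\}$ and $\sI=[n]\setminus\sJ$. Then $\norm{r_\sI}^2=p/n^2$ and $r_\sI(x_j)=p/n$. Since $r_\sI$ vanishes at the other data points, $\eta_\sI^2\le(p/n)^2/(1-g(1)^2)$. Hence $\norm{r_\sI}^2\ge c(\log n)^s\eta_\sI^2$, while $r_{\sI\cup\sJ}=0$.
\end{proof}

\subsection{A Converse Bound}

The quantity $\sqrt{1-\nu_\sI^2}$ in \eqref{eq:CS} is comparable to the largest $\rho$-distance from a data point to $X_\sI$. Averages of these distances bound the error from below. For a finite nonempty $Y\subset\rd$, define
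\[
\rho_i=\min_{y\in Y}\rho(x_i,y),\qquad D(Y)=\frac1n\sum_i\rho_i,\qquad\tilde z_Y=\frac1n\sum_i\rho_iz_i ,
\]
and put $L_k=k(\log2k)^s\log n$.

\begin{thm}\label{thm:lower}
Let $|Y|=k$ and $z=\sum_{y\in Y}\alpha_y\phi_y$, with arbitrary real weights. Then
\[
\norm{\tilde z_Y}\le C\sqrt{L_k}\,\norm{\zbar-z}.
\]
If $\sum_y\alpha_y=1$, then also $D(Y)\le C\sqrt{L_k}\,\norm{\zbar-z}$.
\end{thm}

\begin{proof}
Assume $\rho_*=\max_i\rho_i>0$. Call $i$ \emph{major} if $\rho_i\ge\rho_*/(2n)$, and \emph{minor} otherwise. Since the kernel is positive,
\begin{equation}\label{eq:minor}
\frac1n\sum_{i\text{ minor}}\rho_i\le\frac{\rho_*}{2n}\le\frac12\norm{\tilde z_Y}\le\frac12D(Y).
\end{equation}
For major $i$, define $j(i)\ge0$ by $h_{j(i)}\le\rho_i^{1/s}<2h_{j(i)}$. At most $C\log n$ values of $j$ occur, and sums over $j$ below run over these values.

Let $\lambda=c_1k^{-1/(1-s)}$, with $c_1\le1/4$ to be chosen, and let $T=\log(k/\lambda^2)$. Apply Lemma \ref{lem:blocks} to the rank $k$ operators
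\[
B_t=\Sigma_t(\Sigma_t+\lambda)^{-1},\qquad\Sigma_t=\sum_{y\in Y}\psi_{t,y}\otimes\psi_{t,y}.
\]
The resulting functions satisfy $0\le u_j\le1$. For $y\in Y$ we have $1-u_j(y)\le\lambda$, because $I-B_t=\lambda(\Sigma_t+\lambda)^{-1}$ and $\Sigma_t\succeq\psi_{t,y}\otimes\psi_{t,y}$. At distance at least $h_j$ from $Y$ we have $u_j\le ke^{-T}/\lambda=\lambda$, because $B_t\preceq\Sigma_t/\lambda$.

Let $U=\sum_jh_j^s(1-u_j)$ and $\kappa=\lambda^{1-s}T^{s/2}$. For $y\in Y$ and any $x$,
\[
u_j(y)-u_j(x)\ge-\min\big(\lambda,\ 4\sqrt T|x-y|/h_j\big).
\]
By \eqref{eq:sum}, the negative terms of $U(x)-U(y)$ have total size at most $C\kappa\rho(x,y)$. Also $0\le U\le C\lambda$ on $Y$, so $[U|_Y]\le C\kappa$. Lemma \ref{lem:interp} gives $v\in\sH$ that equals $U$ on $Y$, with $\norm v\le C\kappa\sqrt{kA(k)}$.

Put $F=U-v$, which vanishes on $Y$. If $y\in Y$ is nearest to $x_i$, then
\[
F(x_i)=\big(U(x_i)-U(y)\big)-\big(v(x_i)-v(y)\big).
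\]
For major $i$, the term $j(i)$ contributes at least $h_{j(i)}^s(1-2\lambda)\ge\rho_i/4$. For every $i$, the negative terms and the increment of $v$ have total size at most $C\kappa\sqrt{kA(k)}\,\rho_i$. The coefficient $\kappa\sqrt{kA(k)}$ tends to $0$ with $c_1$, uniformly in $k$. We can therefore fix $c_1$ so that $\norm v\le1$ and
\begin{equation}\label{eq:F}
F(x_i)\ge\tfrac3{16}\rho_i-\tfrac14\rho_i\mathbf 1_{\{i\text{ minor}\}}\qquad(i\in[n]).
\end{equation}
By Lemma \ref{lem:blocks}, $F=b+F_0$ with a constant $0\le b\le C$ and $\norm{F_0}\le C\sqrt{L_k}$.

Let $f=\tilde z_Y/\norm{\tilde z_Y}$, so that $0\le f\le1$. By \eqref{eq:algebra}, $\norm{Ff}\le C\sqrt{L_k}$. Since $Ff$ vanishes on $Y$, \eqref{eq:minor} and \eqref{eq:F} give
\[
\inpr{Ff,\zbar-z}=\frac1n\sum_iF(x_i)f(x_i)\ge\frac3{16}\norm{\tilde z_Y}-\frac18\norm{\tilde z_Y}.
\]
This proves the first claim. If the weights sum to one, the constant $b$ cancels, and $\inpr{F_0,\zbar-z}=\frac1n\sum_iF(x_i)\ge D(Y)/16$.
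\end{proof}

\section{Bound Minimization Via Pair Pursuit and $k$-median}\label{sec:alg}

Our first two algorithms start from the set $\sI_0$ used in \cite{CS}, namely the output of Gonzalez's $k$-center algorithm \cite{Go}. It is computed in time $O(nkd)$, and its covering radius is at most twice the optimal radius $W$. By \eqref{eq:metric}, $\norm{r_{\sI_0}}\le C\min(1,W)^s$. On the other hand, every set $Y$ of $k$ data points has $\norm{\tilde z_Y}\ge\min(1,W)^s/n$. Theorem \ref{thm:lower} therefore gives
\begin{equation}\label{eq:start}
\norm{r_{\sI_0}}\le Cn^2\,\OPT_k .
\end{equation}

\subsection{Sparsity Independent of $n$ and $d$}

\begin{thm}\label{thm:det}
Let $0<\epsilon<1$, and let $M$ be the least positive multiple of $24$ with
\[
M\ge24\,k\,A(2M)\log\big(128A(2M)/\epsilon\big).
\]
A deterministic algorithm finds $\sI$ with $|\sI|\le M$ and $\norm{r_\sI}\le(1+\epsilon)\OPT_k$ in time $O(n^2d+M(n^2+M^3)\log n)$. For fixed $\epsilon$ and large $k$, $M=O(k(\log k)^s(\log\log k)^2)$.
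\end{thm}

\begin{proof}
If $M\ge n$, return $[n]$. Otherwise write $A=A(2M)$ and $E=\max(\norm{r_\sI},\OPT_k)$. The algorithm uses two operations.

\emph{Forward step.} Add to $\sI$ a pair attaining $\eta_\sI$. This lowers $\norm{r_\sI}^2$ by at least $\eta_\sI^2$. By Theorem \ref{thm:main}, as long as $|\sI|\le M$, it multiplies $(\norm{r_\sI}^2-\OPT_k^2)_+$ by at most $1-1/(Ak)$.

\emph{Backward step.} Pad $\sI$ to size $M$, which does not increase the error, and write $z_\sI=\sum_{i\in\sI}\alpha_iz_i$. Put $z_0=0$. For $i\in\sI$, let $p(i)\in(\sI\cup\{0\})\setminus\{i\}$ minimize $\norm{z_i-z_{p(i)}}$, and call this distance $\ell_i$. Call the $M/2$ indices with the smallest values of $|\alpha_i|\ell_i$ \emph{light}. We claim that
\begin{equation}\label{eq:light}
|\alpha_i|\ell_i\le16\sqrt{A/M}\,E\qquad\text{for light }i.
\end{equation}

To see this, let $\sJ$ be an optimal set of size $k$. The open balls in $\sH$ with centers $z_i$ and radii $\ell_i/2$ are disjoint. Call $i$ \emph{free} if its ball contains no $z_j$ with $j\in\sJ$. All but at most $k$ indices are free. Define $f(x_i)=\mathrm{sgn}(\alpha_i)\ell_i/2$ for free $i$, and $f=0$ on the rest of $X_{\sI\cup\sJ}$. Then $[f]\le1$, and the interpolant $u$ of Lemma \ref{lem:interp} gives
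\[
\sum_{i\text{ free}}|\alpha_i|\ell_i=2\inpr{u,z_\sI-z_\sJ}\le4\sqrt{AM}\,E .
\]
At least $M/2-k\ge M/4$ free indices are not light, and \eqref{eq:light} follows.

Join light indices $i$ and $p(i)$ by an edge. Every subgraph has at most as many edges as vertices, so the graph can be $3$-colored greedily. Choose a set $Q$ of $M/6$ light indices of one color. Then $p(i)\notin Q$ for $i\in Q$. Choose signs $\sigma_i$ one at a time, keeping each new cross term nonpositive, so that
\[
\Big\|\sum_{i\in Q}\sigma_i\alpha_i(z_i-z_{p(i)})\Big\|^2\le\sum_{i\in Q}\alpha_i^2\ell_i^2\le49AE^2 .
\]
After reversing all signs if necessary, at least $M/12$ of them are negative. Adding this vector to $z_\sI$ cancels the atoms with $\sigma_i=-1$. Delete these atoms from $\sI$. The new error is at most $E+7\sqrt A\,E\le8\sqrt A\,E$.

\emph{Rounds.} A round consists of one backward step and $M/24$ forward steps, so $|\sI|\le M$ throughout. It replaces $E^2$ by at most
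\[
\OPT_k^2+64A\,e^{-M/(24Ak)}E^2\le\OPT_k^2+\tfrac\epsilon2E^2 .
\]
By \eqref{eq:start}, $O(\log n)$ rounds starting from $\sI_0$ give $E^2\le(1+2\epsilon)\OPT_k^2$. Once the kernel matrix is known, each step costs $O(n^2+M^3)$.
\end{proof}

\subsection{Near-Linear Running Time}

Two parts of this algorithm are quadratic in $n$: scanning all pairs, and evaluating $\zbar$ at all data points. The second is the reason greedy pursuit was set aside in \cite{CS}. Theorem \ref{thm:lower} allows us to replace it by sampling, however small the current error is.

Let $1/\Delta$, with $\Delta\ge2$, be a known lower bound on the distances between data points. The notation $\tilde O$ hides powers of $\log(n\Delta/\epsilon)$.

\begin{thm}\label{thm:fast}
Let $0<\epsilon<1$. With probability at least $1-1/n$, a randomized algorithm finds, in time $\tilde O(nk^4d/\epsilon)$, a set $\sI$ and the weights of $z_\sI$ such that
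\[
|\sI|\le Ck\log^4(n/\epsilon),\qquad\norm{r_\sI}\le(1+\epsilon)\OPT_k .
\]
\end{thm}

\begin{proof}
If the stated size is at least $n$, return $[n]$. Below, ``with high probability'' means with failure probability at most a suitably large fixed power of $1/n$.

\emph{Few pairs.} By the Johnson--Lindenstrauss lemma \cite{JL}, with high probability a random linear map into $\bbR^b$, $b=O(\log n)$, multiplies every distance between data points by a factor in $[1,2]$. For each dyadic $h\in[1/\Delta,1]$, take $O(\log n)$ independently and uniformly shifted grids of side $4\sqrt b\,h$ in $\bbR^b$. In each nonempty cell, pair one representative data point with all the others. Let $\mathcal D$ consist of all $z_i$ and of the vectors $(z_i-z_j)/\norm{z_i-z_j}$ for these pairs. It has $\tilde O(n)$ elements.

If $h/2<|x_i-x_j|\le h$, the images of the two points have $\ell_1$ distance at most $2\sqrt b\,h$, so each grid separates them with probability at most $1/2$. With high probability, then, any two data points at distance at most $1$ share a representative within $8b|x_i-x_j|$ of both. Put $\eta'=\max_{a\in\mathcal D}|\inpr{r_\sI,a}|$. By \eqref{eq:metric}, $[r_\sI]\le Cb^s\eta'$ on the data; for points more than $1$ apart, use $|r_\sI(x_i)|\le\eta'$. The proof of Theorem \ref{thm:main} now gives, for every $\sI$,
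\begin{equation}\label{eq:few}
\norm{r_\sI}^2-\OPT_k^2\le A'k\,\eta'^2,\qquad A'=C\log^3n .
\end{equation}

\emph{Approximate forward steps.} Suppose we can estimate every $\inpr{r_\sI,a}$, $a\in\mathcal D$, to within
\[
\tau=\tfrac14\norm{r_\sI}\sqrt{\epsilon/(2A'k)} .
\]
Add to $\sI$ the one or two atoms of the $a$ whose estimate is largest in absolute value. While $\norm{r_\sI}^2>(1+\epsilon)\OPT_k^2$, inequality \eqref{eq:few} gives $\eta'\ge4\tau$. The chosen $a$ then has $|\inpr{r_\sI,a}|\ge\eta'/2$, and the left side of \eqref{eq:few} is multiplied by at most $1-1/(4A'k)$. The error never increases, so by \eqref{eq:start}, $O(A'k\log(n/\epsilon))$ steps from $\sI_0$ suffice.

\emph{The estimator.} Take $Y=X_\sI$, and write $D=D(Y)$ and $\tilde z=\tilde z_Y$. In one \emph{trial}, draw $i$ and $l$ independently from the distribution $(\rho_i/(nD))_i$, and accept $i$ with probability $\phi(x_i,x_l)$. A given index $i$ is drawn and accepted with probability $\rho_i\tilde z(x_i)/(nD^2)$. The total acceptance probability is $p=\norm{\tilde z}^2/D^2$, and $p\ge\Pr(i=l)\ge1/n$. Put
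\[
\xi=\frac{D^2}{\rho_i\tilde z(x_i)}\,z_i
\]
on acceptance, and $\xi=0$ otherwise. For $a\in\mathcal D$, the function $f=a-P_\sI a$ has norm at most $1$ and vanishes on $Y$. Therefore
\[
\bbE\inpr{\xi,f}=\inpr{\zbar,f}=\inpr{r_\sI,a},\qquad
\bbE\inpr{\xi,f}^2=D^2\sum_{i\notin\sI}\frac{f(x_i)^2}{n\rho_i\tilde z(x_i)} .
\]

We bound the last sum in two parts. Let $\mathcal F=\{i:\rho_i=1\}$ and $d_i=\sum_{l\in\mathcal F}\phi(x_i,x_l)\le n\tilde z(x_i)$. By diagonal dominance, the kernel matrix of $\mathcal F$ is at most $\mathrm{diag}(d_i)$ in the semidefinite order. The vectors $z_i/\sqrt{d_i}$, $i\in\mathcal F$, thus have Gram matrix at most the identity, and $\mathcal F$ contributes at most $\norm f^2\le1$.

Group the remaining indices by their nearest point of $Y$. In a group $G$ we have $f(x_i)^2\le C\rho_i^2$ and $n\tilde z(x_i)\ge g(2)\sum_{l\in G}\rho_l$, so each group contributes at most $C$. By Theorem \ref{thm:lower},
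\[
\bbE\inpr{\xi,f}^2\le C|\sI|D^2=\frac{C|\sI|\,\norm{\tilde z}^2}p\le\frac{C|\sI|^2\log^2n}p\,\norm{r_\sI}^2 .
\]
Let $q=CA'k|\sI|^2(\log n)^2/\epsilon=\tilde O(k^3/\epsilon)$. If $\bar\xi$ is the average of at least $q/p$ trials, then $\inpr{\bar\xi,f}$ has variance at most $\tau^2/4$. With high probability, the median of $O(\log n)$ independent copies is within $\tau$ of $\inpr{r_\sI,a}$, simultaneously for all $a\in\mathcal D$. We use fresh trials at every step.

\emph{Cost.} Running trials until $C\log n$ are accepted determines $p$ within a factor of $2$, with high probability, in time $\tilde O(nd)$. Each average then uses $O(q/p)=O(qn)$ trials, of which $O(q)$ are accepted with high probability. An accepted index needs one column of the kernel matrix, at cost $O(nd)$. Since $\inpr{\bar\xi,f}=\inpr{\bar\xi-P_\sI\bar\xi,a}$, all estimates can be read from the values of $\bar\xi-P_\sI\bar\xi$ at the data points. Computing these costs $O(n(q+|\sI|)d+|\sI|^3)$. There are $\tilde O(k)$ steps, and the final weights cost $O(n|\sI|d+|\sI|^3)$. A union bound completes the proof.
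\end{proof}

\subsection{Convex Weights in Time $O(nkd)$}

When the weights must sum to one, Theorem \ref{thm:lower} suggests replacing the $k$-center objective by $D(Y)$, which is the $k$-median objective for the metric $\rho$.

\begin{thm}\label{thm:mix}
Let $k\ge2$ and $0<\epsilon\le1$. In time $O(nkd)$ one can compute a random convex combination $\hat z$ of at most $C\epsilon^{-2}k(\log k)^s\log n$ of the $z_i$ such that
\[
\bbE\norm{\zbar-\hat z}\le\epsilon\,\OPT_k^{\rm mix}.
\]
\end{thm}

\begin{proof}
If the stated size is at least $n$, return $\zbar$. Otherwise select a set $Y$ of $2k$ data points. The first is uniform, and each later one is drawn with probability proportional to its $\rho$-distance from those already selected. This takes time $O(nkd)$. In any metric space, the expected cost of this procedure is at most $4(1+\frac{1+\sqrt5}2)<11$ times the optimal $k$-median cost \cite[Corollary 1, with $\ell=1$, $\beta=2$]{We}. By Theorem \ref{thm:lower},
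\[
\bbE\,D(Y)\le C\sqrt{L_k}\,\OPT_k^{\rm mix}.
\]

Fix $Y$ and put $D=D(Y)$. Following \cite{Ch}, partition the data into rings, according to the nearest center and the least integer $l\ge0$ with $\rho_i\le2^lD$. Since $\rho_i\le nD$, there are $O(k\log n)$ rings. For a ring $S$ of level $l$, put $\mu_S=|S|/n$ and $R_S=2^lD$. Then $\sum_S\mu_SR_S\le3D$.

Draw $m_S=\lceil m\mu_SR_S/(3D)\rceil$ independent uniform points from each ring $S$, and give each the weight $\mu_S/m_S$. The resulting $\hat z$ is a convex combination of at most $m+O(k\log n)$ atoms, and its mean is $\zbar$. The atoms of $S$ lie in a ball of radius $CR_S$ in $\sH$, so
\[
\bbE\big[\norm{\zbar-\hat z}^2\mid Y\big]\le C\sum_S\frac{\mu_S^2R_S^2}{m_S}\le\frac{CD^2}m .
\]
Take square roots, average over $Y$, and choose $m=CL_k/\epsilon^2$.
\end{proof}

\section{Hardness for Smooth Kernels}\label{sec:hard}

Now let $g(r)=\int e^{-tr^2}d\pi(t)$, where $\pi$ is a probability measure on $(0,\infty)$ with a finite moment of order $1+\kappa$ for some $\kappa\in(0,1]$. This covers the Gaussian kernel, the Student kernels, and the Mat\'ern kernels with $s>1$. Constants may depend on $\pi$.

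We assume that NP does not have randomized quasi-polynomial time algorithms. The following is then known for every $\delta\in(0,1)$ \cite{AK,FKT}. Given an integer linear system in $p$ unknowns that has a real solution with $k$ nonzero entries, no polynomial time algorithm always finds a solution with at most $k2^{\log^{1-\delta}p}$ nonzero entries.

\begin{thm}\label{thm:hard}
Fix such a kernel and $\delta\in(0,1)$. Under the above assumption, no polynomial time algorithm, given $k$ and rational data of arbitrary dimension, always returns $\sI$ with $|\sI|\le k2^{\log^{1-\delta}n}$ and $\norm{r_\sI}\le2^n\OPT_k$.
\end{thm}

\begin{proof}
Consider a system $\sum_{i=1}^p\beta_ia_i=b$ with a $k$-sparse solution. We may assume the columns are distinct and nonzero. Put $a_0=0$, append $p+1$ coordinates, and form the $n=2p+2$ points
\[
(a_i-b,\ 0)\quad(0\le i\le p),\qquad\big(v,\ \mathbf e_l-\tfrac1{p+1}\mathbf 1\big)\quad(1\le l\le p+1).
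\]
Choose $v$ so that their sum is zero, and call them $y_1,\dots,y_n$. Say that $\sI$ is \emph{balanced} if $0$ is an affine combination of $\{y_i:i\in\sI\}$.

The sparse solution gives a balanced set of size $k+1$. Conversely, an affine combination equal to $0$ gives the same coefficient to all points of the second kind. A balanced set $\sI$ with $|\sI|\le p$ therefore yields a solution with at most $|\sI|$ nonzero entries. If $|\sI|>p$, every solution has this property.

By Cramer's rule we can compute a bound $B\ge\max(1,\max_i|y_i|)$ of polynomial bit length with two properties. A balanced set has affine coefficients of $\ell_1$ norm at most $B$. For an unbalanced set $\sI$, there is a vector $a$ with $|a|\le B$ and $\inpr{a,y_i}=-1$ for all $i\in\sI$. Take as data $x_i=\gamma y_i$, with $\gamma>0$ small.

Suppose $\sI$ is balanced, with affine coefficients $\alpha_i$, and put $\theta_i=1/n-\alpha_i$. Then $\sum_i\theta_i=0$ and $\sum_i\theta_ix_i=0$, so $\sum_{i,j}\theta_i\theta_j|x_i-x_j|^2=0$. The inequality $|e^{-u}-1+u|\le u^{1+\kappa}$ for $u\ge0$ now gives
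\[
\OPT_{k+1}\le CB^3\gamma^{1+\kappa}.
\]

Suppose $\sI$ is unbalanced. The function $e^{-t|x|^2}(\gamma+\inpr{a,x})$ vanishes on $X_\sI$, and its squared norm in the RKHS of $e^{-t|x-y|^2}$ is $\gamma^2+|a|^2/(2t)$. Its mean over the data is $\gamma(1+O(t\gamma^2B^4))$. Fix a compact interval in $(0,\infty)$ of positive $\pi$-measure, and let $\gamma\le cB^{-2}$. For $t$ in this interval, every choice of weights on $\sI$ has error at least $c\gamma/B$ in that RKHS. Integrating the squared errors against $\pi$ gives $\norm{r_\sI}\ge c\gamma/B$.

Choose $\gamma$ of polynomial bit length with $\gamma^\kappa<c\,2^{-n}B^{-4}$. Every $\sI$ with $\norm{r_\sI}\le2^n\OPT_{k+1}$ is then balanced. An algorithm as in the statement would thus give a solution with at most $(k+1)2^{\log^{1-\delta}n}\le k2^{\log^{1-\delta/2}p}$ nonzero entries for large $p$. Trying every value of $k$ and keeping the sparsest solution contradicts the quoted result.
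\end{proof}

\section{Conclusion}

For rough Mat\'ern kernels, the incoherence bound of \cite{CS} extends to a bound relative to the best $k$ atoms, and it has a converse. Together they show that the optimal error can be matched within $1+\epsilon$, in any dimension and in time nearly linear in the sample size, using a polylogarithmic factor more atoms. For smooth kernels in unbounded dimension, such a guarantee is computationally hard.

Our guarantees do not apply with exactly $k$ atoms. We leave open whether $O(k)$ atoms suffice in every dimension, and what happens at the boundary $s=1$.

\end{document}
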